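\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\DeclareMathOperator*{\Argmin}{Argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\xf}{x^{\mathrm{feas}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\title{\textbf{Penalty Decomposition for Sparse and Volatile Mean-Reverting Portfolios: A Convergence Proof without Multiplier Sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse and volatile mean-reverting portfolios can be designed by minimizing a quadratic or quartic statistical proxy under variance, norm, and cardinality constraints. Mousavi and Michailidis proposed a penalty decomposition algorithm for this problem and showed that, under Robinson's condition, it has a Karush--Kuhn--Tucker (KKT) point as an accumulation point. Their proof constructs three sequences of Lagrange multipliers and bounds them by contradiction. We give a short, self-contained proof that has no multiplier sequences. The only troublesome penalty term has zero derivative along the sparse unit sphere, so one directional derivative inequality passes directly to the limit. The same proof covers every accumulation point and allows inexact inner solves. It also shows that no constraint qualification has to be assumed unless the volatility threshold lies in an explicit finite set. A two-asset example shows that the inner tolerance cannot be held fixed.
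\end{abstract}

\section{Introduction}

A mean-reverting portfolio is worth trading only if it fluctuates enough to cover its costs, and these costs grow with the number of assets held. Cuturi and d'Aspremont \cite{CA} modeled this tradeoff with three proxies for mean reversion: predictability, the portmanteau criterion, and crossing statistics. Mousavi and Michailidis \cite{MM} treat all three through the problem
\begin{equation}\label{P}\tag{$P$}
\begin{aligned}
\min_{x\in\R^n}\quad & f(x):=\alpha x^TA_1x+\gamma\sum_{i=2}^q(x^TA_ix)^2\\
\text{subject to}\quad & x^TA_0x\ge\phi,\qquad \|x\|=1,\qquad \|x\|_0\le k.
\end{aligned}
\end{equation}
Throughout, $\alpha\in\{0,1\}$, $\gamma\ge0$, $\phi>0$, $k\in[n]$, $A_0\succ0$, and $A_i\succeq0$ for $i\in[q]$. Their algorithm, called PPC, splits $x$ into three copies $x,y,z$. It penalizes their differences with a weight $\rho\to\infty$ and applies block coordinate descent (BCD) for each $\rho$. Their main result \cite[Theorem 2.2]{MM} is that the three copies have a common sparse limit along a subsequence, and that this limit is a KKT point if it satisfies Robinson's condition.

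The proof in \cite{MM} follows Mousavi and Shen \cite[Proposition 3.1]{MS}, who treat the quadratic case, and goes back to Lu and Zhang \cite[Theorem 4.3]{LZ}. It extracts three multiplier sequences from the subproblems. Assuming that they are unbounded, it normalizes them, takes a subsequence, and contradicts Robinson's condition. One more subsequence then gives the KKT system. Other approaches also rest on multiplier sequences. Kanzow and Lapucci \cite{KL} construct them for a related general scheme, and pass to the limit using limiting normal cones and an asymptotic regularity assumption; that assumption would still have to be deduced from Robinson's condition. The textbook analysis of the quadratic penalty method \cite[Theorem 17.2]{NW} proves convergence of the multiplier estimates by inverting the Gram matrix of the constraint gradients.

We show that this step can be left out. The only term in the $x$-gradient of the penalty function that is not obviously bounded is $\rho(x-y)$. Since $y$ is a nearest sparse unit vector to $x$, this term is orthogonal to the directions tangent at $y$ to the sparse sphere. Testing the minimality of $x$ along such a direction gives an inequality from which the term is absent, and we take its limit. The multipliers are read off once, at the limit point. Besides the multiplier sequences, the proof dispenses with the KKT theorem for the subproblems, the resolvent estimates in \cite[Lemma 2.1]{MM}, and the thresholding formula in \cite[Lemma 3.2]{MS}. It uses only calculus, linear algebra, and compactness.

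The tools are classical; our contribution is to apply them so that no multiplier estimate is needed. Testing along feasible directions is the viewpoint of Zoutendijk \cite{Z}, and we use Robinson's condition in the form of Mangasarian and Fromovitz \cite{MF}. Projecting a direction onto nearby tangent spaces is standard in optimization on manifolds \cite{AMS}. A sequential optimality condition stated without multipliers appears in \cite{MSv}. The short descent arguments for Lemma \ref{lem} and Theorem \ref{thm}(i) are essentially those of Lu and Zhang \cite{LZ}, and we give them in full.

One convention needs care. The proof in \cite{MM} takes every outer iterate to be an exact saddle point of its subproblem, whereas the pseudocode there stops BCD at a fixed practical tolerance. We prove the theorem under the convention of that proof, and also for tolerances of order $o(1/\rho)$. With a fixed positive tolerance, the KKT conclusion is false (Proposition \ref{prop}).

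\textbf{Organization.}
Section \ref{sec:method} recalls the algorithms and states the results. Section \ref{sec:example} contains the example, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix. Result numbers quoted from \cite{MM,MS} refer to the arXiv versions.

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_0$ for the number of nonzero entries of $x$. For $\Lcal\subseteq[n]$, the vector $x_\Lcal\in\R^n$ agrees with $x$ on $\Lcal$ and vanishes on the complement $\Lcal^c$. The symbols $\succ0$ and $\succeq0$ refer to symmetric positive definite and semidefinite matrices.

\section{The Penalty Decomposition Method and Its Convergence}\label{sec:method}

\subsection{The BCD and PPC Algorithms}

Put $B(u):=\gamma\sum_{i=2}^q(u^TA_iu)A_i\succeq0$, so that $x^TB(z)x=z^TB(x)z$. The penalty function of \cite{MM} is
\begin{equation}\label{q}
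q_\rho(x,y,z):=\alpha x^TA_1x+x^TB(z)x+\rho\left(\|x-y\|^2+\|x-z\|^2\right).
\end{equation}
It is minimized over $\X\times\Y\times\R^n$, where
\[
\X:=\{x\mid x^TA_0x\ge\phi\},\qquad \Y:=\{y\mid \|y\|=1,\ \|y\|_0\le k\}.
\]
Following \cite{LZ,MM}, we call a point of this product a \emph{saddle point} if each block minimizes $q_\rho$ when the other two are held fixed.

\begin{algorithm}[H]
\caption{BCD \cite{MM}}\label{BCD}
\begin{algorithmic}[1]
\STATE Input: $\rho>0$ and a starting pair $(y_0,z_0)\in\Y\times\R^n$.
\FOR{$l=1,2,\dots$}
\STATE $x_l\in\Argmin_{x\in\X}q_\rho(x,y_{l-1},z_{l-1})$.
\STATE $y_l\in\Argmin_{y\in\Y}q_\rho(x_l,y,z_{l-1})$.
\STATE $z_l\in\Argmin_{z\in\R^n}q_\rho(x_l,y_l,z)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

These minimizers exist because $\X$ is closed, $\Y$ is compact, and $q_\rho$ is coercive in $x$ and in $z$. Ties may be broken arbitrarily. As in \cite{MM}, a feasible point $\xf$ of \eqref{P} is given. We omit the outer stopping test, since the results concern the infinite sequence.

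\begin{algorithm}[H]
\caption{PPC \cite{MM}}\label{PPC}
\begin{algorithmic}[1]
\STATE Input: $r>1$, $\rho^{(0)}>0$, a starting pair $(y_0,z_0)\in\Y\times\R^n$, and a number $\Upsilon\ge\max\{f(\xf),\ \min_{x\in\X}q_{\rho^{(0)}}(x,y_0,z_0)\}$.
\FOR{$j=0,1,\dots$}
\STATE Run Algorithm \ref{BCD} with $\rho=\rho^{(j)}$ from the current starting pair, with output $(x^{(j)},y^{(j)},z^{(j)})$.
\STATE $\rho^{(j+1)}:=r\rho^{(j)}$.
\STATE The next starting pair is $(y^{(j)},z^{(j)})$ if $\min_{x\in\X}q_{\rho^{(j+1)}}(x,y^{(j)},z^{(j)})\le\Upsilon$, and $(\xf,\xf)$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The $j$th inner run is \emph{exact} if it outputs an accumulation point of its iterates, or an iterate that is already a saddle point. We then set $\epsilon_j:=0$. Alternatively, the run may output the first iterate with $l\ge2$ that passes the test of \cite{MM} with a tolerance $\epsilon_j$:
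\begin{equation}\label{test}
\|u_l-u_{l-1}\|_\infty\le\epsilon_j\max\{\|u_l\|_\infty,1\}\qquad\text{for each block } u=x,y,z.
\end{equation}

\subsection{Convergence Analysis}

\textbf{Analysis of Algorithm \ref{BCD}.}
The next lemma shows, in particular, that an exact run is always possible and returns a saddle point.

\begin{lemma}\label{lem}
Suppose that $\min_{x\in\X}q_\rho(x,y_0,z_0)\le\Upsilon$. Then the iterates of Algorithm \ref{BCD} and their accumulation points satisfy
\begin{equation}\label{bound}
\|y\|=1,\qquad \|x-y\|^2+\|x-z\|^2\le\Upsilon/\rho.
\end{equation}
Accumulation points exist, and each of them is a saddle point.
\end{lemma}

\textbf{Analysis of Algorithm \ref{PPC}.}
Let $x^*$ be feasible for \eqref{P}, and let $\Lcal\subseteq[n]$ satisfy $|\Lcal|=k$ and $x^*_{\Lcal^c}=0$. \emph{Robinson's condition} at $x^*$ with $\Lcal$ is
\begin{equation}\label{rob}
\left\{\left(-2d^TA_0x^*-v,\ 2d^Tx^*,\ (d_i)_{i\in\Lcal^c}\right)\ \middle|\ d\in\R^n,\ v\in V\right\}=\R\times\R\times\R^{n-k},
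\end{equation}
where $V=(-\infty,0]$ if $(x^*)^TA_0x^*=\phi$, and $V=\R$ otherwise. In the latter case it always holds. The point $x^*$ is a \emph{KKT point} if, for some such $\Lcal$, there are $\lambda,\mu\in\R$ and $w\in\R^n$ with
\begin{equation}\label{kkt}
\begin{gathered}
\left(\alpha A_1+2B(x^*)\right)x^*-\lambda A_0x^*+\mu x^*+w=0,\\
\lambda\ge0,\qquad \lambda\left((x^*)^TA_0x^*-\phi\right)=0,\qquad w_\Lcal=0.
\end{gathered}
\end{equation}
For exact runs, the following result contains \cite[Theorem 2.2]{MM}.

\begin{theorem}\label{thm}
Let $\{(x^{(j)},y^{(j)},z^{(j)})\}$ be generated by Algorithm \ref{PPC}.
\begin{itemize}
\item[(i)] The sequence is bounded. Every accumulation point has the form $(x^*,x^*,x^*)$ with $x^*$ feasible for \eqref{P}. It is the limit of a subsequence along which $y^{(j)}_{\Lcal^c}=0$ for one set $\Lcal\subseteq[n]$ with $|\Lcal|=k$. In particular, $x^*_{\Lcal^c}=0$.
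\item[(ii)] Let the inner runs be exact or, more generally, let $\rho^{(j)}\epsilon_j\to0$. If Robinson's condition holds for $x^*$ and $\Lcal$ as in (i), then $x^*$ satisfies the KKT conditions \eqref{kkt} with this $\Lcal$.
\end{itemize}
\end{theorem}

It is remarked in \cite{MM} that Robinson's condition holds almost always. An observation about eigenvectors from the proof of \cite[Lemma 2.1]{MS} gives a precise substitute that depends only on the data. It excludes at most $k\binom nk$ values of $\phi$.

\begin{corollary}\label{cor}
Suppose that $\rho^{(j)}\epsilon_j\to0$ and that $\phi$ is not an eigenvalue of any $k\times k$ principal submatrix of $A_0$. Then every accumulation point of $\{x^{(j)}\}$ is a KKT point of \eqref{P}.
\end{corollary}

\textbf{Nonconvex Objective Functions.}
The semidefiniteness of $A_1,\dots,A_q$ is used only for the existence of the block minimizers and for \eqref{bound}. If these matrices are merely symmetric, the proof of (ii) still applies to any sequence of saddle points with a limit of the form $(x^*,x^*,x^*)$. We do not study the separate assertion in \cite[Theorem 2.3]{MM} about when the algorithm produces such a sequence.

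\section{A Two-Asset Example}\label{sec:example}

Part (ii) needs some accuracy requirement on the inner runs, as do the results of \cite{LZ,KL}. As $\rho$ grows, the BCD steps become short whether or not the current point is nearly stationary, so the iterates can stall. Related failures of quadratic penalty methods are given in \cite[Section 3]{LFL}.

\begin{proposition}\label{prop}
Let $n=k=2$, $\alpha=1$, $\gamma=0$, $A_0=I$, $A_1=\operatorname{diag}(0,1)$, $\phi=1/4$, and $y_0=z_0=\xf=(1,1)/\sqrt2$. Run Algorithm \ref{PPC} with any admissible $r,\rho^{(0)},\Upsilon$ and a fixed tolerance $\epsilon_j=\epsilon>0$ in \eqref{test}. Then every inner run terminates. Every accumulation point of $\{x^{(j)}\}$ satisfies Robinson's condition, but none is a KKT point.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for PPC follows from two facts. Descent keeps the three blocks within $O(\rho^{-1/2})$ of each other, which gives feasibility. The penalty $\rho\|x-y\|^2$ has zero derivative along the sparse sphere, which gives stationarity. No multiplier needs to be followed along the iterations, and the argument allows inner tolerances of order $o(1/\rho)$.

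\section{Appendix}

\subsection{Proof of Lemma \ref{lem}.}
\begin{proof}
Put $v_l:=q_\rho(x_l,y_l,z_l)$. No term of \eqref{q} contains both $y$ and $z$, so $(y_l,z_l)$ minimizes $q_\rho(x_l,\cdot,\cdot)$ jointly. Hence, for all $(x,y,z)\in\X\times\Y\times\R^n$,
\begin{equation}\label{descent}
v_{l+1}\le q_\rho(x_{l+1},y_l,z_l)\le q_\rho(x,y_l,z_l)\quad(l\ge0),\qquad v_l\le q_\rho(x_l,y,z)\quad(l\ge1).
\end{equation}
Thus $\Upsilon\ge v_1\ge v_2\ge\cdots$. The first two terms of \eqref{q} are nonnegative, so \eqref{bound} follows and the iterates are bounded. At an accumulation point $(x_*,y_*,z_*)$, the value of $q_\rho$ is $v_*:=\lim v_l$. Taking limits in \eqref{descent} gives $v_*\le q_\rho(x,y_*,z_*)$ and $v_*\le q_\rho(x_*,y,z)$, so it is a saddle point.
\end{proof}

\subsection{Proof of Theorem \ref{thm}.}
\begin{proof}
(i) Since $q_\rho(\xf,\xf,\xf)=f(\xf)\le\Upsilon$, every starting pair satisfies the hypothesis of Lemma \ref{lem}. So the $j$th output satisfies \eqref{bound} with $\rho=\rho^{(j)}\to\infty$. The outputs are therefore bounded, and the three blocks of any accumulation point coincide. Their common value $x^*$ lies in both of the closed sets $\X$ and $\Y$. Finally, $[n]$ has finitely many subsets of size $k$. Along any convergent subsequence, one of them contains the support of $y^{(j)}$ infinitely often.

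\medskip
(ii) We take all limits along the subsequence in (i) and drop the superscript $(j)$ from $x,y,z,\rho$. The blocks $y$ and $z$ are optimal given $x$. The block $x$ minimizes $q_\rho(\cdot,\hat y,\hat z)$ over $\X$, where $(\hat y,\hat z)=(y,z)$ for an exact run and $(\hat y,\hat z)$ is the preceding inner pair otherwise. By \eqref{test} and boundedness, $\rho(\|y-\hat y\|+\|z-\hat z\|)=O(\rho\epsilon_j)\to0$.

The optimality of $z$ gives $\rho(x-z)=B(x)z$. Consequently,
\begin{equation}\label{grad}
\tfrac12\nabla_xq_\rho(x,\hat y,\hat z)=g_j+\rho(x-y),
\end{equation}
where
\[
g_j:=\alpha A_1x+B(\hat z)x+B(x)z+\rho(y-\hat y+z-\hat z)\ \longrightarrow\ g:=\left(\alpha A_1+2B(x^*)\right)x^*.
\]
The block $y$ maximizes $y^Tx$ among the unit vectors supported in $\Lcal$. So $x_\Lcal=\|x_\Lcal\|\,y$, by the equality case of the Cauchy--Schwarz inequality.

Put $a:=A_0x^*$ and $S:=\{d\in\R^n\mid d_{\Lcal^c}=0,\ d^Tx^*=0\}$. We claim that
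\begin{equation}\label{key}
g^Td\ge0\quad\text{for } d\in S,\quad\text{provided that}\quad (x^*)^TA_0x^*>\phi\ \text{ or }\ a^Td>0.
\end{equation}
Given such a $d$, let $d_j:=d-(d^Ty)y$, so that $d_j\to d$. The vector $d_j$ is supported in $\Lcal$ and orthogonal to $y$. Since $x_\Lcal$ is a multiple of $y$, it is also orthogonal to $x$. For large $j$ we have $x^TA_0x>\phi$ or $d_j^TA_0x>0$, and in either case $x+td_j\in\X$ for all small $t>0$. The minimality of $x$ and \eqref{grad} now give
\[
0\le d_j^T\left(g_j+\rho(x-y)\right)=d_j^Tg_j\ \longrightarrow\ d^Tg,
\]
which proves \eqref{key}.

It remains to read off the multipliers. If $(x^*)^TA_0x^*>\phi$, then \eqref{key} applied to $\pm d$ gives $g\perp S$, and we set $\lambda:=0$. Otherwise, the point $(-2,0,0)$ in \eqref{rob} supplies $e\in S$ with $a^Te=1-v/2>0$. Rescale $e$ so that $a^Te=1$, and set $\lambda:=g^Te$, which is nonnegative by \eqref{key}. For any $d\in S$ and $s>0$, \eqref{key} applies to both vectors $se\pm\left(d-(a^Td)e\right)$. Letting $s\to0$ yields $g^Td=\lambda a^Td$.

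In both cases $\lambda\ge0$, complementarity holds, and
\[
g-\lambda a\in S^\perp=\operatorname{span}\{x^*\}+\{w\mid w_\Lcal=0\}.
\]
This is \eqref{kkt}.
\end{proof}

\subsection{Proof of Corollary \ref{cor}.}
\begin{proof}
The preceding proof uses Robinson's condition only when $(x^*)^TA_0x^*=\phi$, and only to find $e\in S$ with $a^Te>0$. If there is no such $e$, then $a\in S^\perp$, so $(A_0x^*)_\Lcal=\nu x^*$ for some $\nu\in\R$. Taking the inner product with $x^*$ gives $\nu=\phi$. Then $\phi$ is an eigenvalue of the principal submatrix of $A_0$ indexed by $\Lcal$, which is excluded.
\end{proof}

\subsection{Proof of Proposition \ref{prop}.}
\begin{proof}
Suppose that $y_l$ and $z_l$ are multiples of $(1,t)$ for one slope $t\in(0,1]$, and that their first coordinates are at least $1/\sqrt2$. This holds initially and after every restart from $\xf$. The unconstrained minimizer in the $x$-step is
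\[
\tfrac12\operatorname{diag}(1,\theta)(y_l+z_l),\qquad \theta:=\left(1+\tfrac1{2\rho}\right)^{-1}.
\]
Its squared norm is at least $1/2>\phi$, so it equals $x_{l+1}$. Next, $y_{l+1}=x_{l+1}/\|x_{l+1}\|$ and $z_{l+1}=x_{l+1}$. Each iteration therefore preserves the supposition and multiplies the slope by $\theta$.

If a run with fixed $\rho$ continued forever, the slope would tend to zero, so $y_l\to(1,0)$. The displayed recursion would then give $x_l=z_l\to(1,0)$, and \eqref{test} would be passed. Hence the $j$th run stops after a finite number $N_j$ of iterations.

By \eqref{descent}, the points $(x_1,y_1,z_1)$, $(x_2,y_1,z_1)$, and $(x_2,y_2,z_2)$ of that run all satisfy \eqref{bound}. So each block moves by at most $2\sqrt{\Upsilon/\rho^{(j)}}$ between $l=1$ and $l=2$, and $N_j=2$ for all large $j$. A restart resets the slope to $1$. Since $\sum_j1/\rho^{(j)}<\infty$, all slopes are therefore at least
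\[
\prod_{j\ge0}\left(1+\frac1{2\rho^{(j)}}\right)^{-N_j}>0.
\]
By Theorem \ref{thm}(i), any accumulation point $x^*$ is a unit vector, and by the slope bounds both of its coordinates are positive. The volatility constraint is inactive at $x^*$, so Robinson's condition holds. But \eqref{kkt} would force $\lambda=0$, $w=0$, and $A_1x^*=-\mu x^*$. This is impossible, because the eigenvectors of $A_1$ lie on the coordinate axes.
\end{proof}

\end{document}
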